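# Maximum Causal Entropy as Optimal Control with Foreseen Random Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Gumbel-max identity expresses a maximum entropy distribution as the behavior of an exact optimizer with randomly perturbed rewards. For maximum causal entropy under stochastic dynamics, the known counterpart conceals each perturbation until the step at which it applies. This work removes the concealment. For every known process on finite alphabets, with a finite or discounted horizon, we construct independent shocks, one per history and action, such that an agent who sees all of them in advance and plans optimally follows exactly the maximum causal entropy distribution. One shock distribution serves all rewards. For finite horizons, it is unique up to changes that affect no comparison between plans. We also prove a converse: among smoothed Bellman rules applied identically at every step, only maximum causal entropy (relative to a fixed baseline) has such a representation at every finite undiscounted horizon. Two examples show that the shocks must, in general, depend on both the dynamics and the history.**

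***Index Terms*—Maximum causal entropy, random utility, Gumbel-max identity, dynamic discrete choice, inverse optimal control, infinite divisibility.**

## I. Introduction

The principle of maximum entropy [1] has a second interpretation that makes no reference to entropy. If independent Gumbel variables are added to the rewards of finitely many alternatives, the best perturbed alternative has the maximum entropy distribution [2], [3]. This identity underlies discrete choice econometrics and perturbation-based sampling [4], [5], [6]. It allows one model to describe either a single noisy agent or a population of exact optimizers with different tastes.

Ziebart, Bagnell, and Dey [7] extended maximum entropy to an unknown process that interacts with a known one. They observed that their estimate agrees with Rust's structural model [8], and that suitable latent error distributions are hard to find in other settings. That agreement rests on a strong assumption about information. Rust's agent learns each shock only at the step where it applies, and so never knows its own future tastes. Later accounts of the equivalence keep this assumption [9], [10]. It is known to be dispensable for deterministic dynamics, where the model is a logit or nested logit over complete paths [11], [12]. That argument does not cover stochastic dynamics, the case for which causal entropy was introduced.

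In this work, we show that the assumption can be dropped for every known process on finite alphabets. We construct one random perturbation such that, for every reward, the ordinary optimal plan for the perturbed reward generates the maximum causal entropy distribution. The planner sees all shocks at the outset, but sees no future states. Consequently, if the dynamics are fixed and each agent is observed on one trajectory, no manipulation of rewards can distinguish noisy agents from exact optimizers with private tastes over histories.

We then show that this property characterizes the principle. Consider any integrable, tie-free shock distribution in Rust's model, or any continuous, strictly concave regularizer in place of Shannon entropy. If the resulting rule is used at every step and can be reproduced by foreseen shocks at all finite undiscounted horizons, then it is a maximum causal entropy rule.

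## II. The Reward Perturbation Task

States and actions come from finite sets $\mathcal X$ and $\mathcal Y$, with $K=|\mathcal Y|\ge2$. A **decision point** at time $t$ is a history $h=(\mathbf x_{1:t},\mathbf y_{1:t-1})$. The first decision point, $h_1$, is fixed. After action $y$, the **known process** draws $x$ with probability $P(x|h,y)$, leading to the decision point $hyx$. This process need not be Markovian. Histories that it makes impossible are discarded. Either the horizon $T$ is finite and the discount factor is $\gamma\in(0,1]$, or $T=\infty$ and $\gamma\in(0,1)$. Appendix A collects the remaining conventions.

### A. Motivating Example

An agent chooses whether to enter a room or pass by. Entering triggers a fair coin flip, and each outcome presents its own binary choice. Passing leads to one binary choice. Under maximum causal entropy with $\gamma=1$, the probability of entering is a logistic function of the reward for entering. An exact optimizer can reproduce this only if its perceived advantage of entering has logistic noise, which has variance $\pi^2/3$.

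The two obvious perturbations fail. Foreseen Gumbel shocks on all actions give variance $7\pi^2/12$. Foreseen Gumbel shocks on the final actions alone give variance $\pi^2/4$, because the coin averages two of them. The deficit in the second model can be filled exactly. If $G,G_1,G_2$ are independent Gumbel variables and $U$ is independent and uniform on $(0,\pi)$, then

$$G\overset{d}{=}\tfrac12G_1+\tfrac12G_2-\log(2\sin U).\tag{1}$$

Adding the last term to the reward for entering restores the logistic law, whatever the other rewards are.

### B. Softened and Ordinary Optimal Control

A **reward** is an array $r(h,y)$. When $T=\infty$, we require its entries at time $t$ to be uniformly $O(t)$. For a temperature $\tau>0$, the softened Bellman equations are

$$Q(h,y)=r(h,y)+\gamma\sum_xP(x|h,y)V(hyx),\qquad V(h)=\tau\log\sum_ye^{Q(h,y)/\tau}.\tag{2}$$

We denote their solution by $V_\tau[r]$ and set $\pi_\tau[r](y|h)=e^{(Q(h,y)-V(h))/\tau}$. The associated causally conditioned distribution is

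$$\pi_\tau[r](\mathbf y_{1:t}\|\mathbf x_{1:t})=\prod_{j\le t}\pi_\tau[r](y_j|\mathbf x_{1:j},\mathbf y_{1:j-1}).$$

For finite $T$ and $\tau=\gamma=1$, this is the **maximum causal entropy distribution** of [7, Theorem 3], with $r$ the weighted sum of features. We use the same name in the discounted case.

Using $V(h)=\max_yQ(h,y)$ instead gives the ordinary optimal value, $V_0[r]$. A **plan** assigns an action to each decision point that it can reach. It is **optimal** if its expected discounted reward is $V_0[r](h_1)$.

### C. Foreseen Shocks

*Definition 1:* A **foreseen-shock representation** of a family of policies $r\mapsto\pi[r]$ is a random array $\eta(h,y)$, independent of the randomness of the known process, with the following property. For every reward $r$, the optimal plan for $r+\eta$ is almost surely unique, and

$$\Pr(\text{this plan answers }\mathbf x_{1:t}\text{ with }\mathbf y_{1:t})=\pi[r](\mathbf y_{1:t}\|\mathbf x_{1:t})$$

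for all histories.

The distribution of $\eta$ may not depend on $r$. Without this restriction the task would be trivial, since every policy is a mixture of plans and every plan is optimal for some reward.

## III. The Causal Gumbel-Max Theorem

### A. The Shock Distribution

Let $G$ denote a zero-mean Gumbel variable. Its characteristic function is $\phi(s)=e^{-i\kappa s}\Gamma(1-is)$, where $\kappa$ is Euler's constant. Our construction uses the following extension of Equation 1.

*Theorem 1:* Let $\mathbf a=(a_x)$ be nonnegative weights with $\sum_xa_x\le1$. Then

$$\phi_{\mathbf a}(s)=\frac{\phi(s)}{\prod_x\phi(a_xs)}\tag{3}$$

is the characteristic function of a zero-mean distribution $\Lambda(\mathbf a)$. For each $\alpha\in[0,1)$, the ratio $\phi_{\mathbf a}(s)/\phi_{\mathbf a}(\alpha s)$ is also the characteristic function of a zero-mean distribution, $\Lambda_\alpha(\mathbf a)$. A variable $\xi$ with any of these distributions satisfies $\mathbb Ee^{s\xi}\le\mathbb Ee^{sG}$ for $|s|\le1/2$.

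Thus, for independent variables,

$$\xi+\sum_xa_xG_x\overset{d}{=}G,\qquad\xi\sim\Lambda(\mathbf a).\tag{4}$$

The case of one weight is Cardell's distribution [12]. Infinite divisibility for gamma ratios of this type is known in the special functions literature [13]. We include a short proof because the entire construction rests on it. All proofs appear in Appendix B.

*Definition 2:* The **causal Gumbel field** of a known process is the array of independent variables $\xi(h,y)\sim\Lambda(\mathbf a(h,y))$. Here $a_x(h,y)=\gamma P(x|h,y)$ at times $t<T$, and $\mathbf a(h,y)=\mathbf 0$ at the last step of a finite horizon.

### B. Exact Representation

*Theorem 2:* For every known process and horizon of Section II, the causal Gumbel field $\xi$ is a foreseen-shock representation of the maximum causal entropy distributions $r\mapsto\pi_1[r]$. Moreover, for every $r$,

$$V_0[r+\xi](h_1)-V_1[r](h_1)\overset{d}{=}G,\tag{5}$$

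and this difference is independent of the optimal plan.

Every maximum causal entropy distribution is therefore a mixture of optimal plans, as in the approach of Abbeel and Ng [14], with rewards drawn from a translate of one fixed distribution. A single ordinary optimal control solution yields both an exact sample and an unbiased estimate of the causal log partition function. That estimate has variance $\pi^2/6$ at every horizon. This is a structural statement rather than a fast algorithm, since the perturbed problem is posed on the tree of histories.

The randomness can also be divided in any proportion between foreseen tastes and noise in execution.

*Corollary 1:* Let $0<\alpha<1$, and draw $\xi^\alpha(h,y)\sim\Lambda_\alpha(\mathbf a(h,y))$ independently. For every reward $r$,

$$\mathbb E\,\pi_\alpha[r+\xi^\alpha](\mathbf y_{1:t}\|\mathbf x_{1:t})=\pi_1[r](\mathbf y_{1:t}\|\mathbf x_{1:t}),\qquad\mathbb E\,V_\alpha[r+\xi^\alpha](h_1)=V_1[r](h_1).$$

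A temperature fitted to pooled trajectories is thus consistent with every lower individual temperature. This remains true if the experimenter controls the rewards completely.

### C. Uniqueness

Let $J_\sigma(\eta)$ be the expected discounted total of the array $\eta$ under plan $\sigma$.

*Theorem 3:* Let $T$ be finite, and let $\eta$ be any foreseen-shock representation of $r\mapsto\pi_1[r]$. Then the differences $J_\sigma(\eta)-J_{\sigma'}(\eta)$, over all pairs of plans, have the same joint distribution as they do under the causal Gumbel field.

All representations therefore agree on counterfactual questions, such as which agents change their plans when the reward changes.

### D. Generalization and Special Cases

For deterministic, undiscounted dynamics, all shocks before the last step vanish, and Theorem 2 is the Gumbel-max identity on complete paths [11]. With deterministic dynamics and discounting, it is the variance-components form of nested logit [12].

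Nested logit is a random utility model when temperatures do not increase down the tree [15]. The stochastic counterpart requires this only in expectation.

*Theorem 4:* Let $T$ be finite and $\gamma=1$, and use a temperature $\tau(h)>0$ at each decision point in Equation 2. A foreseen-shock representation exists if

$$\sum_xP(x|h,y)\,\tau(hyx)\le\tau(h)\tag{6}$$

for all $(h,y)$ before the last step. Conversely, let $T=2$, let the first temperature be $\tau$, and let every first action lead with probability $p_x$ to a decision point of temperature $\tau_x$. If a representation exists for every number of actions $K$, then $\sum_xp_x\tau_x\le\tau$.

## IV. A Characterization of Maximum Causal Entropy

### A. Background

Structural estimation [8] and regularized control [16] both replace the maximum in the Bellman equation with a smooth function.

*Definition 3:* A **smoothed Bellman rule** is a continuously differentiable function $W:\mathbb R^K\to\mathbb R$ such that $\nabla W$ is always a probability vector and $W(\mathbf q)-\max_yq_y$ is bounded. Its policy is defined by using $V(h)=W(Q(h,\cdot))$ in Equation 2 and setting $\pi(\cdot|h)=\nabla W(Q(h,\cdot))$.

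Structural models have $W(\mathbf q)=\mathbb E\max_y(q_y+\epsilon_y)$, for integrable shocks whose pairwise differences have no atoms. The shocks at one step may be arbitrarily dependent. Regularized models have $W(\mathbf q)=\max_{\mathbf p}\{\mathbf p^{\mathrm T}\mathbf q+\Omega(\mathbf p)\}$, for a continuous, strictly concave function $\Omega$ on the simplex.

Earlier characterizations of logit choice use different axioms, such as invariance under duplication of alternatives [3] or recursivity and separability of choices from menus [17]. We ask only whether the behavior could have come from an agent who knew its tastes from the start.

### B. Only Causal Entropy Admits Foresight

*Theorem 5:* Fix $K\ge2$, $\gamma=1$, and a smoothed Bellman rule $W$ used at every decision point. The following are equivalent.

1. For the known process with a single state, the policy has a foreseen-shock representation at every finite horizon.
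2. For every known process, the policy has a foreseen-shock representation at every finite horizon.
3. For some $\tau>0$ and $\mathbf m\in\mathbb R^K$, $\;W(\mathbf q)=\tau\log\sum_ye^{(q_y+m_y)/\tau}$.

The rules in the third statement maximize causal entropy relative to the baseline proportional to $e^{m_y/\tau}$ [7, Section III-G]. Every other rule, including dynamic probit, fails at some finite horizon. Its responses to rewards at that horizon cannot be produced by any distribution of foreseen shocks, however they are correlated.

## V. What the Shocks Must Depend On

The causal Gumbel field uses the transition probabilities and assigns a separate shock to each history. Neither feature can be removed in general.

*Theorem 6:* There is a family of known processes with $T=K=2$ and $\gamma=1$, differing in one transition probability $p\in(0,1)$, such that no single random array represents $r\mapsto\pi_1[r]$ for three distinct values of $p$.

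*Theorem 7:* There is a deterministic Markov decision process with $T=3$, $K=2$, and $\gamma=1$ in which no shocks of the form $\eta_t(x_t,y_t)$ represent $r\mapsto\pi_1[r]$. This holds for every joint distribution of the shocks, even if only rewards of the form $r_t(x_t,y_t)$ are considered.

Frick, Iijima, and Strzalecki [18] showed that dynamic discrete choice models can conflict with Bayesian learning about tastes when the decision problem varies. Theorems 2 and 6 separate two kinds of variation. Changing the rewards can never refute the foreseen-shock explanation, whereas changing the dynamics while holding tastes fixed can.

## VI. Conclusion

We showed that, on finite alphabets, maximum causal entropy behavior is exactly the behavior of optimal planners whose random rewards are known to them in advance. For finite horizons, we showed that the perturbation is essentially unique, and that no other undiscounted smoothed Bellman rule has this property at all horizons. The agreement between causal entropy and structural estimation therefore does not depend on agents being ignorant of their future tastes.

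## Appendix A: Notational Conventions

For finite $T$, values after the last step are zero. For $T=\infty$, value functions are the unique solutions that are uniformly $O(t)$ at time $t$. They exist by contraction, as limits of finite-horizon solutions.

For a perturbed reward, $M(h)$ and $\tilde Q(h,y)$ denote the ordinary optimal state and action values. We write $\langle w,\eta\rangle=\sum_{h,y}w(h,y)\eta(h,y)$.

We use the **Gumbel-max identity** in the following form. If the $Z_y$ are independent copies of $G$, then the maximizer of $q_y+Z_y$ is almost surely unique and has probabilities proportional to $e^{q_y}$. Also, $\max_y(q_y+Z_y)-\log\sum_ye^{q_y}$ is a copy of $G$, independent of the maximizer. This holds because the variables $e^{-q_y-Z_y-\kappa}$ are independent exponentials with rates $e^{q_y}$.

## Appendix B: Proofs of the Theorems

*Proof of Theorem 1:* For $u,a>0$, put $k_u(a)=1/(e^{u/a}-1)$, and put $k_u(0)=0$. Malmstén's formula for $\log\Gamma$ gives

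$$\phi(as)=\exp\int_0^\infty(e^{isu}-1-isu)\,k_u(a)\,\frac{du}{u}.$$

With $v=u/a$, we have

$$k_u'(a)=\frac1u\left(\frac{v}{2\sinh(v/2)}\right)^2,$$

which is nonnegative and increasing in $a$. Define $m_\alpha(u)=k_u(\alpha)-\sum_xk_u(\alpha a_x)$. Since $\sum_xa_x\le1$,

$$\partial_\alpha m_\alpha(u)=k_u'(\alpha)-\sum_xa_xk_u'(\alpha a_x)\ge0.$$

As $m_0=0$, it follows that $0\le m_1-m_\alpha\le k_u(1)$. Hence

$$\frac{\phi_{\mathbf a}(s)}{\phi_{\mathbf a}(\alpha s)}=\exp\int_0^\infty(e^{isu}-1-isu)\,(m_1(u)-m_\alpha(u))\,\frac{du}{u}$$

is the Lévy–Khintchine formula of a zero-mean distribution. Taking $\alpha=0$ gives $\Lambda(\mathbf a)$. The moment bound follows because $e^{su}-1-su\ge0$ and the Lévy density is at most that of $G$. ∎

Equation 1 is the case $\mathbf a=(\frac12,\frac12)$, since $\mathbb E(2\sin U)^z=\Gamma(1+z)/\Gamma(1+z/2)^2$.

*Proof of Theorem 2:* Write $V,Q,\pi$ for the solution of Equation 2 at temperature one. Define a **$\pi$-random plan from $h$** recursively: draw $y\sim\pi(\cdot|h)$, and then draw independent $\pi$-random plans from the successors $hyx$. Such a plan from $h_1$ induces $\pi(\mathbf y_{1:t}\|\mathbf x_{1:t})$.

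First let $T$ be finite. We prove the following by backward induction: the optimal plan $\sigma_h$ from $h$ is almost surely unique and $\pi$-random, and $G(h)=M(h)-V(h)$ is a copy of $G$ independent of $\sigma_h$.

Subtracting the two Bellman equations gives

$$\tilde Q(h,y)=Q(h,y)+Z_y,\qquad Z_y=\xi(h,y)+\sum_xa_x(h,y)\,G(hyx).\tag{7}$$

At the last step the sum is absent. Different successors depend on disjoint sets of shocks. By the induction hypothesis, all the variables $\xi(h,y)$, $G(hyx)$, and $\sigma_{hyx}$ are therefore mutually independent. By Equation 4, the $Z_y$ are independent copies of $G$, and they are independent of all the successor plans.

The Gumbel-max identity now shows that the optimal action $y^*$ is almost surely unique and has distribution $\pi(\cdot|h)$. It also shows that $G(h)$ is a copy of $G$ independent of $y^*$. Both are functions of $(Z_y)_y$, so they are jointly independent of the successor plans. The plan $\sigma_h$ consists of $y^*$ and the plans $\sigma_{hy^*x}$. This completes the induction.

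Now let $T=\infty$. There are at most $(|\mathcal X|K)^t$ shocks at time $t$. The moment bound of Theorem 1 and the Borel–Cantelli lemma show that they are uniformly $O(t)$ almost surely. Thus $M$ is well defined.

Attach further independent Gumbel variables $G'(h)$ to all decision points. These are also uniformly $O(t)$. Truncate the perturbed problem after $n$ steps, with terminal values $V(h)+G'(h)$. The induction above applies to this problem. Its terminal values differ from $M$ by $O(n)$, so its action values at any fixed time $t$ differ from $\tilde Q$ by $O(n\gamma^{n-t})$. They therefore converge almost surely.

In every truncation with $n\ge t$, the action values at $h$ are distributed as $Q(h,\cdot)$ plus independent copies of $G$. The same holds in the limit, so almost surely there are no ties at any decision point. Consequently, the first $j$ steps of the truncated optimal plan eventually agree with those of the true optimal plan. Their joint distribution with the optimal value at $h_1$ is the same for all $n\ge j$, and so it passes to the limit. Since $j$ is arbitrary, the theorem follows. ∎

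*Proof of Corollary 1:* Let $\xi'$ be a causal Gumbel field independent of $\xi^\alpha$. By Theorem 1, $\xi^\alpha+\alpha\xi'$ is also a causal Gumbel field. Condition on $\xi^\alpha$ and apply Theorem 2 to the reward $(r+\xi^\alpha)/\alpha$. The optimal plan for $r+\xi^\alpha+\alpha\xi'$ then induces $\pi_\alpha[r+\xi^\alpha]$, and its mean value is $V_\alpha[r+\xi^\alpha](h_1)$. Without conditioning, Theorem 2 gives $\pi_1[r]$ and $V_1[r](h_1)$. ∎

We next prove an identification lemma needed for Theorems 3 and 4. Let $\mathcal W$ be the linear space of arrays satisfying

$$\sum_yw(h_1,y)=0,\qquad\sum_{y'}w(hyx,y')=\gamma P(x|h,y)\,w(h,y).$$

*Lemma 1:* Let $T$ be finite. Suppose that, for every reward $r$, the optimal first actions for $r+\eta$ and $r+\eta'$ are almost surely unique and have the same distribution. Then $\mathbb Ee^{i\langle w,\eta\rangle}=\mathbb Ee^{i\langle w,\eta'\rangle}$ for all $w\in\mathcal W$.

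*Proof:* The difference between the discounted occupancy arrays of two plans lies in $\mathcal W$. Since $K\ge2$, this shows that no coordinate vanishes identically on $\mathcal W$. By continuity, we may therefore assume that all coordinates of $w$ are nonzero. Then $s(h)=\sum_yw(h,y)$ is nonzero for $h\ne h_1$.

Let $\mathcal H$ be a set of decision points that contains $h_1$ and is closed under prefixes. Let $\partial\mathcal H$ consist of the successors of its members that lie outside it. Define

$$\Phi_{\mathcal H}=\sum_{h\in\mathcal H}\sum_yw(h,y)\,(r+\eta)(h,y)+\sum_{h\in\partial\mathcal H}s(h)M(h).$$

We show by induction that $\mathbb Ee^{i\Phi_{\mathcal H}}$ is the same for $\eta$ and $\eta'$, for every $r$. The lemma is the case in which $\mathcal H$ contains all decision points and $r=0$.

For $\mathcal H=\{h_1\}$, we have $\Phi_{\mathcal H}=\sum_yw(h_1,y)\tilde Q(h_1,y)$. This depends only on the differences $\tilde Q(h_1,y)-\tilde Q(h_1,1)$. Their joint distribution function is the probability of choosing action 1, viewed as a function of constants added to $r(h_1,\cdot)$. The base case follows.

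Adding a point $h\in\partial\mathcal H$ to $\mathcal H$ replaces the term $s\max_yq_y$ with $\sum_yw_yq_y$, where $s=s(h)$, $q_y=\tilde Q(h,y)$, and $w_y=w(h,y)$. Adding constants $c_y$ to $r(h,y)$ changes that term to $s\max_y(q_y+c_y)$ and leaves the rest of $\Phi_{\mathcal H}$ unchanged.

Put $f_y(c)=\exp(-iw_yc-c^2/R^2)$. Under the complex measure $\prod_yf_y'(c_y)\,dc_y$, the quantity $\max_y(q_y+c_y)$ has cumulative function $m\mapsto\prod_yf_y(m-q_y)$. Integration by parts gives

$$\begin{aligned}\int e^{is\max_y(q_y+c_y)}\prod_yf_y'(c_y)\,d\mathbf c&=-is\int e^{ism}\prod_yf_y(m-q_y)\,dm\\&=-isR\sqrt{\pi/K}\;e^{i\sum_yw_yq_y}\,e^{-\sum_y(q_y-\bar q)^2/R^2},\end{aligned}$$

where $\bar q$ is the average of the $q_y$. Integrate the induction hypothesis against this measure, divide by $-isR\sqrt{\pi/K}$, and let $R\to\infty$. Dominated convergence gives the claim for $\mathcal H\cup\{h\}$. ∎

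*Proof of Theorem 3:* Every linear combination of the differences $J_\sigma(\eta)-J_{\sigma'}(\eta)$ equals $\langle w,\eta\rangle$ for some $w\in\mathcal W$. By Theorem 2 and Lemma 1, their joint characteristic function is the same as under $\xi$. ∎

*Proof of Theorem 4:* Under Equation 6, the weights $a_x(h,y)=P(x|h,y)\tau(hyx)/\tau(h)$ sum to at most one. Use independent shocks $\tau(h)\xi(h,y)$ with $\xi(h,y)\sim\Lambda(\mathbf a(h,y))$, again taking zero weights at the last step. The induction for Theorem 2 applies with $G(h)=(M(h)-V(h))/\tau(h)$.

For the converse, suppose that $\bar\tau=\sum_xp_x\tau_x>\tau$. Let $\eta$ be a representation with $K$ actions. Add to the entries $\eta(h_1,y)$ independent variables $\zeta_y$ with characteristic function $\phi(\bar\tau s)/\phi(\tau s)$. These exist by Theorem 1.

Conditionally on $\zeta$, the first action is distributed as the maximizer of $Q(h_1,y)+\zeta_y+\tau G_y$. Since $\zeta_y+\tau G_y\overset d=\bar\tau G$, its unconditional distribution is that of the model with first temperature $\bar\tau$. That model satisfies Equation 6, so it has the representation $\bar\xi$ just constructed. Lemma 1 gives

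$$\big|\mathbb Ee^{i\langle w,\bar\xi\rangle}\big|\le\big|\mathbb Ee^{iw(h_1,1)\zeta_1}\big|,\qquad w\in\mathcal W.$$

Take $w(h_1,1)=s$ and $w(h_1,y)=-s/(K-1)$ for $y\ne1$. At the second step, divide each required total equally among the $K$ actions. The squares of all coordinates other than $w(h_1,1)$ sum to $O(1/K)$. The entries of $\bar\xi$ are independent and centered, with variances bounded independently of $K$. Those coordinates therefore contribute nothing as $K\to\infty$, and we obtain

$$\frac{|\phi(\bar\tau s)|}{\prod_x|\phi(p_x\tau_xs)|}\le\frac{|\phi(\bar\tau s)|}{|\phi(\tau s)|}.$$

Since $|\phi(s)|^2=\pi s/\sinh(\pi s)$, letting $s\to\infty$ gives $\tau\ge\bar\tau$, a contradiction. ∎

The proof of Theorem 5 uses three lemmas, throughout which statement 1 of that theorem is assumed. Let $U_T(\boldsymbol\theta)$ be the value at $h_1$ in the single-state process when the only reward is $\theta(\mathbf y_{1:T})$, paid at the last step.

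Let $\mathcal T$ consist of the functions obtained from some $U_T$ by substituting, for each coordinate of $\boldsymbol\theta$, one variable plus a constant. A variable may be used repeatedly. Let $\overline{\mathcal T}$ be the closure of $\mathcal T$ under locally uniform convergence.

Call a function **alternating** if every mixed difference in $n\ge1$ distinct variables, with positive increments, is zero or has sign $(-1)^{n+1}$.

*Lemma 2:* The class $\overline{\mathcal T}$ is closed under composition and pointwise limits, and its members are alternating. Moreover, $W(\mathbf q)=\mathbb E\max_y(q_y+\epsilon_y)$ for an integrable vector $\boldsymbol\epsilon$ whose pairwise differences have no atoms.

*Proof:* The function $W$ is monotone and commutes with the addition of a constant to all of its arguments. Hence $U_T(v,\dots,v)=v+TW(\mathbf 0)$, and a leaf can be padded to any depth. Substituting trees for leaves then shows that $\mathcal T$ is closed under composition. All its members are 1-Lipschitz in the maximum norm, which gives both closure properties of $\overline{\mathcal T}$.

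By the chain rule, $\nabla U_T(\boldsymbol\theta)$ is the distribution of $\mathbf y_{1:T}$ under the policy. Let $\boldsymbol\eta$ list the total shock on each path in a representation. The function $\mathbb E[\max(\boldsymbol\theta+\boldsymbol\eta)-\max\boldsymbol\eta]$ has the same gradient, by dominated convergence and almost sure uniqueness of the maximizer. Thus

$$U_T(\boldsymbol\theta)-U_T(\mathbf 0)=\mathbb E[\max(\boldsymbol\theta+\boldsymbol\eta)-\max\boldsymbol\eta].\tag{8}$$

After substitution, the first maximum is a maximum of distinct variables plus constants. Such a function is alternating, because

$$\max_jz_j=\int\Big(\mathbf 1\{m\ge0\}-\prod_j\mathbf 1\{z_j\le m\}\Big)\,dm.$$

The alternating property is preserved by expectations and limits.

Finally, take $T=1$ in Equation 8. Set one coordinate $\theta_i$ to zero and send the others to $-\infty$. The left side stays bounded, so monotone convergence gives $\mathbb E[\max\boldsymbol\eta-\eta_i]<\infty$. Put $\epsilon_y=\eta_y-\max\boldsymbol\eta+W(\mathbf 0)$. An atom of $\epsilon_i-\epsilon_j$ would give a tie for the maximum with positive probability at some reward, contrary to Definition 1. ∎

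Shifting the arguments of $W$ preserves statement 1, so we may assume that $\mathbb E\boldsymbol\epsilon=\mathbf 0$. For $i\ne j$, define

$$F_{ij}(u)=\Pr(u+\epsilon_i>\epsilon_j),\qquad W_{ij}(a,b)=\mathbb E\max(a+\epsilon_i,b+\epsilon_j)=b+\int_{-\infty}^{a-b}F_{ij}(u)\,du.$$

Sending the other arguments of $W$ to $-\infty$ shows that $W_{ij}\in\overline{\mathcal T}$.

*Lemma 3:* After replacing $W(\mathbf q)$ with $cW(\mathbf q/c)$ for a suitable $c>0$, there are constants $A_{ij}\in(0,\infty)$ such that

$$\lim_{u\to-\infty}e^{-u}F_{ij}(u)=A_{ij},\qquad\frac{F_{ij}(u)}{1-F_{ij}(u)}\ge A_{ij}e^u\quad\text{for all }u.\tag{9}$$

Furthermore, $\log(e^a+e^b)$ belongs to $\overline{\mathcal T}$.

*Proof:* The function $W_{kl}(W_{ij}(a,b),z)$ is alternating. Its derivative in $a$, which is $F_{kl}(W_{ij}(a,b)-z)F_{ij}(a-b)$, is therefore nonincreasing in $b$. Put $u=a-b$ and increase $b$ by $d>0$. Then $W_{ij}$ increases by $w=\int_{u-d}^u(1-F_{ij})$. As $z$ is arbitrary,

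$$F_{kl}(v+w)\,F_{ij}(u-d)\le F_{kl}(v)\,F_{ij}(u)\qquad\text{for all }v.\tag{10}$$

Choose $u$ with $0<F_{ij}(u)<1$, and take $d$ small. Equation 10 shows that a zero of $F_{kl}$ at $v$ would force zeros at $v+w,v+2w,\dots$, which is impossible. Since $1-F_{kl}(v)=F_{lk}(-v)$, all these functions take values in $(0,1)$.

Now let $u$ be any point where the monotone function $F_{ij}$ is differentiable. Take logarithms in Equation 10, divide by $w$, and let $d\to0$. At every $v$, the upper right Dini derivative of $\log F_{kl}$ is at most

$$\frac{F_{ij}'(u)}{F_{ij}(u)(1-F_{ij}(u))}.$$

Each $\log F_{kl}$ is continuous and nondecreasing, so it is Lipschitz with at most this constant. Let $c>0$ be the largest of their Lipschitz constants. Every $F=F_{ij}$ is then absolutely continuous, with

$$cF(1-F)\le F'\le cF\quad\text{almost everywhere}.$$

Rescale so that $c=1$. The derivative of $\log F(u)-u$ lies in $[-F(u),0]$, and $F$ is integrable at $-\infty$. This proves the limit in Equation 9. The function $\log(F/(1-F))-u$ is nondecreasing and has limit $\log A_{ij}$ at $-\infty$. This proves the inequality.

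For the last claim, set $v_0=b$ and $v_{m+1}=W_{12}(a-\log(nA_{12}),v_m)$. Then $v_n$, as a function of $(a,b)$, belongs to $\overline{\mathcal T}$. Since $v_m\ge b$, Equation 9 gives

$$v_{m+1}-v_m=(1+o(1))\,e^{a-v_m}/n$$

uniformly in $m$ as $n\to\infty$. Hence $e^{v_{m+1}}-e^{v_m}=(1+o(1))e^a/n$, and $v_n\to\log(e^a+e^b)$. ∎

The next step passes from an arbitrary number of variables to complete monotonicity, an idea familiar from Kimberling's work [19]. We use the multivariate Bernstein theorem [20, Ch. 4]: a smooth function on $(0,\infty)^K$ whose partial derivatives of each order $n\ge0$ are zero or have sign $(-1)^n$ is the Laplace transform of a nonnegative measure on $[0,\infty)^K$.

*Lemma 4:* With the scaling of Lemma 3, let $P_i=\partial_iW$. The function $\psi_i(\mathbf z)=z_i/P_i(\log\mathbf z)$ is finite and superadditive on $(0,\infty)^K$.

*Proof:* Let $g(\mathbf z)=W(\log\mathbf z)$. By Lemmas 2 and 3, the function

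$$g\Big(\sum_{m=1}^ne^{\theta_{1m}},\dots,\sum_{m=1}^ne^{\theta_{Km}}\Big)$$

is alternating for every $n$. Write each $z_j$ as a sum of positive parts and increment different parts. This shows that all coordinate differences of $g$ of order $n\ge1$, including repeated differences in one coordinate, are zero or have sign $(-1)^{n+1}$.

The continuous function $f=\partial_ig=P_i(\log\mathbf z)/z_i$ therefore has differences of order $n\ge0$ that are zero or have sign $(-1)^n$. Average its translates $f(\mathbf z+\mathbf u)$ against a smooth density with compact support in the positive orthant. The result satisfies the hypothesis of Bernstein's theorem. Applying the Cauchy–Schwarz inequality to the Laplace transform and shrinking the density to a point gives

$$f\big((\mathbf z+\mathbf z')/2\big)^2\le f(\mathbf z)f(\mathbf z').$$

If $f(\mathbf z)=0$, this forces $f$ to vanish at points whose $i$th coordinate is arbitrarily larger than the others. That is impossible, because $P_i$ tends to one there. So $f>0$.

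Thus $\psi_i=1/f$ is log-concave and homogeneous of degree one. Given $\mathbf z$ and $\mathbf z'$, the point $(\mathbf z+\mathbf z')/(\psi_i(\mathbf z)+\psi_i(\mathbf z'))$ is a convex combination of two points where $\psi_i=1$. Hence $\psi_i\ge1$ at this point, which is superadditivity. ∎

*Proof of Theorem 5:* Statement 3 implies statement 2 by Theorem 2, using the shocks $m_y+\tau\xi(h,y)$. Statement 2 contains statement 1.

Assume statement 1, and normalize $W$ as above. Fix $i$ and a positive vector $\mathbf z$, and let $\mathbf e_j$ be the $j$th unit vector. For each $j\ne i$, there are positive vectors arbitrarily near $z_j\mathbf e_j$ at which $\psi_i$ is arbitrarily near $z_j/A_{ij}$. To obtain them, first send the coordinates other than $i$ and $j$ to zero, then send coordinate $i$ to zero and use Equation 9. At any positive vector, $\psi_i$ is at least the $i$th coordinate. Superadditivity and continuity at $\mathbf z$ therefore give

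$$\psi_i(\mathbf z)\ge z_i+\sum_{j\ne i}z_j/A_{ij}.\tag{11}$$

Sending all coordinates except $i$ and $j$ to zero in Equation 11 yields the reverse of the inequality in Equation 9. Hence

$$F_{ij}(u)=\frac{A_{ij}e^u}{1+A_{ij}e^u}.$$

So $\epsilon_j-\epsilon_i$ is logistic with mean $-\log A_{ij}$. Its mean is zero, so $A_{ij}=1$.

Equation 11 now says that $P_i(\mathbf q)\le e^{q_i}/\sum_je^{q_j}$ for every $i$. Both sides sum to one over $i$, so equality holds. Thus $W(\mathbf q)$ equals $\log\sum_je^{q_j}$ plus a constant. Undoing the shift and the scaling gives statement 3. ∎

The last two proofs use the following observation. With two actions, varying a first-step reward shows that any representation makes $N=\tilde Q(h_1,1)-\tilde Q(h_1,0)$ a logistic variable of unit scale and mean $Q(h_1,1)-Q(h_1,0)$.

*Proof of Theorem 6:* Let action 0 lead to a fixed decision point. Let action 1 lead to $h'$ with probability $p$ and to $h''$ otherwise. For a fixed reward and a shock array that does not depend on $p$,

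$$N=B+pD,\qquad D=M(h')-M(h''),$$

where $B$ does not depend on $p$.

Suppose the array is a representation for three values of $p$. Then $B$ and $D$ are square integrable, and the quadratic $\operatorname{Var}(B+pD)$ equals $\pi^2/3$ at three points. Its leading coefficient, $\operatorname{Var}D$, must vanish. Comparing means gives $D=V(h')-V(h'')$ almost surely.

This holds simultaneously for all rational rewards, and then for all rewards by continuity. For a fixed realization of the shocks, however, $D$ is piecewise linear in $r(h',1)$, whereas $V(h')-V(h'')$ is strictly convex in it. This is a contradiction. ∎

*Proof of Theorem 7:* Let the first action select a state in $\{0,1\}$, which then remains fixed. In state 0, all rewards are zero. In state 1, the two actions have rewards $\pm b/2$ at the second step and $\pm b'/2$ at the third. With zero first-step rewards, shocks of the stated form give

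$$N=Z+\tfrac12|b+U|+\tfrac12|b'+U'|,$$

for random variables $Z,U,U'$ that do not depend on $b$ or $b'$.

Put $C(b)=2\cosh(b/2)$. In a representation, $N$ is logistic with mean $\log(C(b)C(b')/4)$. For $0<s<1$, therefore,

$$\mathbb E\big[e^{sZ}e^{s|b+U|/2}e^{s|b'+U'|/2}\big]=4^{-s}\frac{\pi s}{\sin\pi s}\,C(b)^sC(b')^s.\tag{12}$$

In the sense of distributions, the operator $\partial_b^2-s^2/4$ maps $e^{s|b+U|/2}$ to $s$ times the unit mass at $-U$. It maps $C(b)^s$ to $s(1-s)C(b)^{s-2}$.

Apply this operator to Equation 12 in both $b$ and $b'$. It commutes with the expectation by Fubini's theorem, since the right side is locally bounded. The result is an identity between nonnegative measures on $\mathbb R^2$. Comparing their total masses gives

$$\mathbb Ee^{sZ}=4^{-s}\frac{\pi s}{\sin\pi s}\,(1-s)^2\Big(\int_{\mathbb R}C(b)^{s-2}\,db\Big)^2.$$

The right side tends to zero as $s\uparrow1$. Fatou's lemma then gives $\mathbb Ee^Z=0$, which is impossible. ∎
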